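\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tG}{\tilde{\Gamma}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of Asymptotic Normality for\\ Debiased Characteristic Loadings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the central limit theorem of \citet{CY} for the
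spectral and debiased estimators of characteristic loadings in a latent factor
model with pricing errors. It consists of one exact identity and two elementary
lemmas, and it never analyzes the estimated factors. It also removes the
twentieth-power growth conditions of the original, so that the number of
characteristics need only be of smaller order than the number of assets. The
limit theorem for inside alphas follows in a few more lines. For the debiased
estimator, the original proof invokes two conditions that its statement omits.
We use weaker forms of both and show by example that neither can be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many conditional factor models let the exposures of an asset depend on its
observed characteristics \citep{FLW,KPS}. A convenient way to fit them is to
regress returns on characteristics period by period and to extract principal
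components from the coefficients \citep{CRW}. Building on \citet{Zhang},
\citet{CY}, henceforth CY, combine this method with pricing errors that lie
partly inside and partly outside the span of the characteristics. With $N$
assets, $T$ periods and $L$ characteristics, their main result (Theorem 4.1)
says that each row of the spectral estimator of the loadings is asymptotically
normal when $T\ll N$, and that a bias correction extends the range to
$T\ll N^3$.

The proof in CY, the only one we know of, rests on about a dozen lemmas. Two
steps account for most of its length. The first bounds the factor error by the
loading error and the loading error by the factor error, and repeats this ten
times. This leaves the conditions $T\ll(N/L)^{20}$ and $T/N\ll(N/L)^{20}$ in
the theorem. The second controls the residual variances in the bias correction
by expanding the estimators of the factors, the loadings and both pricing
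errors, and bounding the resulting sums one at a time. We replace both steps.

\paragraph{The spectral step.}
The estimation error equals a linear statistic plus a remainder of the form
(noise matrix)$\,\times\,$(bounded matrix). A variance calculation shows that a
whole row of this noise matrix has length $o_p((NT)^{-1/2})$. The dependence
between the two matrices is therefore irrelevant, and nothing has to be
iterated.

\paragraph{The residual variances.}
By Pythagoras' theorem, the residual variance splits into parts inside and
outside the span of the characteristics. The first is controlled by the distance
between two projections, and the second by a coordinatewise inequality for hard
thresholding. We need neither support recovery nor an expansion of the
estimated pricing errors.

\paragraph{Scope.}
We prove part (a) of CY's Theorem 4.1 without its twentieth-power condition.
Part (b) is false as printed: its proof in CY uses two further conditions, and
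Section~\ref{sec:examples} gives a counterexample when either is omitted. We
prove (b) under weaker forms of these two, again without the twentieth-power
condition. We also deduce CY's Theorem 4.2 on inside alphas, with one time index
corrected. Their Theorems 4.3 and 4.4 on outside alphas do not involve the
loadings and are not treated here.

\medskip
Several ingredients come from earlier work. Our identity rearranges the
eigenvector equation used by \citet{Bai} and in CY's equation (3.3), and we
identify the limiting rotation as in \citet[Proposition 1]{Bai}. The closest
precedent for the spectral step is \citet{BN}, who simplify the classical theory
of principal components through norm bounds on the noise Gram matrix and its
rows. Separating diagonal from off-diagonal noise products is familiar from
heteroskedastic PCA \citep{CLCPC,ZCW}, and the coordinatewise analysis of
thresholding goes back to \citet{DJ}. The model and all estimators are CY's.

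Sections~\ref{sec:model} and~\ref{sec:estimation} recall the model and the
estimators. Section~\ref{sec:theory} states the results,
Section~\ref{sec:examples} gives the counterexamples, and
Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

Throughout, $\norm{\cdot}$ is the Euclidean or spectral norm,
$\norm{\cdot}_{\rm F}$ is the Frobenius norm, $P_A$ is the orthogonal projection
onto the columns of $A$, and $e_l$ is the $l$-th coordinate vector. Both
$\av{a_t}$ and $\bar a$ denote the time average $T^{-1}\sum_{t=1}^Ta_t$. We
write $a\lesssim b$ for $a=O(b)$ and $a\ll b$ for $a=o(b)$. Limits are taken as
$N,T\to\infty$ with the number of factors $K$ fixed, and
\[
\tau=\sqrt{L/(NT)},\qquad \ell=\sqrt{\log(NT)/N}.
\]

\section{The Model with Inside and Outside Alphas}\label{sec:model}

We index by $t$ the returns, factors and noise that CY index by $t+1$. Let $X_t$
be the $N\times L$ matrix of characteristics, with rows $x_{it}^\top$, and let
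$Q_t=X_t^\top X_t/N$. Returns satisfy
\[
R_t=\alpha_{O,t}+\alpha_{I,t}+X_t\Gamma f_t+E_t,\qquad
\alpha_{I,t}=(I_N-P_{X_t\Gamma})X_t\eta,\qquad
\alpha_{O,t}=B_t^o\delta_t .
\]
Here $\Gamma$ is $L\times K$ with rows $\gamma_l^\top$, and
$E_t=(\epsilon_{it})_{i\le N}$ is noise. The $N\times(N-L)$ matrix $B^o_t$ is a
function of $X_t$ with $X_t^\top B_t^o=0$ and $B_t^{o\top}B_t^o=NI_{N-L}$. The
outside coefficient is $\delta_t=\zeta+\xi_t$, where $\xi_t$ has support $D_t$.
Let $d=\av{|D_t|}$ be the average support size.

\section{Estimation and Debiasing}\label{sec:estimation}

\subsection{The Spectral Estimator}

Let $A_t=(X_t^\top X_t)^{-1}X_t^\top$, so that $A_tA_t^\top=Q_t^{-1}/N$. The
regression coefficients are
\[
A_tR_t=\eta+\Gamma\breve f_t+z_t,\qquad z_t=A_tE_t,\qquad
\breve f_t=f_t-(\Gamma^\top Q_t\Gamma)^{-1}\Gamma^\top Q_t\eta .
\]
With $\hat\mu=\av{A_tR_t}$ and $f_t^d=\breve f_t-\av{\breve f_t}$, their
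centered version is
\begin{equation}\label{eq:y}
y_t=A_tR_t-\hat\mu=\Gamma f_t^d+z_t-\bar z .
\end{equation}
Let $\Lambda$ be the diagonal matrix of the $K$ largest eigenvalues of
$\av{y_ty_t^\top}$, in decreasing order. The columns of the spectral estimator
$\tG$ are corresponding orthonormal eigenvectors. In this notation, CY's
rotation matrices are
\[
H_\Gamma=\av{f_t^dy_t^\top}\tG\Lambda^{-1},\qquad H_F=\tG^\top\Gamma .
\]

\subsection{Pricing Errors and the Bias Correction}

Regression on $B_t^o$ gives $\tilde\delta_t=B_t^{o\top}R_t/N=\delta_t+w_t$,
where $w_t=B_t^{o\top}E_t/N$. Put $\tilde\zeta=\av{\tilde\delta_t}$ and, for
thresholds $\rho_t$,
\[
\tilde\xi_{tq}=(\tilde\delta_{tq}-\tilde\zeta_q)\,
\ind\{|\tilde\delta_{tq}-\tilde\zeta_q|\ge\rho_t\},\qquad
\hat\zeta=\tilde\zeta-\av{\tilde\xi_t},\qquad
\hat\delta_{tq}=\begin{cases}\tilde\delta_{tq},&\tilde\xi_{tq}\ne0,\\
\hat\zeta_q,&\tilde\xi_{tq}=0.\end{cases}
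\]
The outside alpha is estimated by $B_t^o\hat\delta_t$. In CY's Algorithm 1, the
initial fits of the inside alpha and of the factor component add up to
$X_t(\hat\mu+P_{\tG}y_t)$. The residuals and their variances are thus
\[
\hat E_t=R_t-B_t^o\hat\delta_t-X_t(\hat\mu+P_{\tG}y_t),\qquad
\hat\sigma_t^2=\norm{\hat E_t}^2/N,
\]
and the debiased estimator is
\[
\hat\Gamma=\tG-\hat\Sigma\tG\Lambda^{-1},\qquad
\hat\Sigma=\av{\hat\sigma_t^2A_tA_t^\top}.
\]
The rows of $\tG$ and $\hat\Gamma$ are $\tilde\gamma_l^\top$ and
$\hat\gamma_l^\top$. The two estimators of the inside alpha are
$\tilde\alpha_{I,t}=(I_N-P_{X_t\tG})X_t\hat\mu$ and
$\hat\alpha_{I,t}=(I_N-P_{X_t\hat\Gamma})X_t\hat\mu$.

\section{Inference and Asymptotic Theory}\label{sec:theory}

\subsection{Regularity Conditions}

The assumptions are those of CY, with the same numbers. As in CY's proofs,
bounds are uniform in their indices, and conditioning is on the $\sigma$-field
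$\calF$ generated by all characteristics and factors.

\begin{assumption}[Characteristics]\label{as:x}
$\bbE x_{it,l}^2\lesssim1$. With probability tending to one, the eigenvalues of
all $Q_t$ lie in a fixed compact subset of $(0,\infty)$.
\end{assumption}

\begin{assumption}[Factors and Loadings]\label{as:f}
$\Gamma^\top\Gamma\to\Sigma_\Gamma$ and
$Q_f:=\av{f_t^df_t^{d\top}}\to_p\Sigma_f$. Both limits are positive definite,
and $\Sigma_\Gamma\Sigma_f$ has distinct eigenvalues. Moreover
$\eta^\top\Gamma=0$, and $\norm{\eta}$, $\bbE\norm{f_t}^4$ and
$\bbE\norm{\Gamma^\top x_{it}}^2$ are bounded.
\end{assumption}

CY leave the convergence of $\Gamma^\top\Gamma$ implicit. The limit $\bH$ in
their theorem cannot exist without it, because
$H_\Gamma^\top\Gamma^\top\Gamma H_\Gamma\to_pI_K$.

\begin{assumption}[Noise]\label{as:e}
Given $\calF$, the $N$ series $(\epsilon_{it})_{t\le T}$ are independent,
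$\bbE\epsilon_{it}=0$, $\bbE\epsilon_{it}^2=\sigma_t^2$,
$\bbE e^{\lambda\epsilon_{it}}\le e^{C_1\lambda^2\sigma_t^2}$ for all real
$\lambda$, and $\sum_s|\Cov(\epsilon_{it},\epsilon_{is})|\le C_2$.
\end{assumption}

\begin{assumption}[Sparsity]\label{as:xi}
$T^{-1}\sum_s|\xi_{sq}|\ll\sigma_t\ell$ for all $q$,
$|\xi_{tq}|\gg\sigma_t\ell$ for $q\in D_t$, and $|D_t|\log N\ll N$.
\end{assumption}

Our proofs use only the first of these three relations. Like CY, we take
$\rho_t=C_\rho\sigma_t\ell$ with a large constant; any $C_\rho>4\sqrt{C_1}$ will
do.

The last assumption needs some notation. For the pair $(i,t)$ of interest, let
$Q^B=\Gamma^\top Q_t\Gamma$ and
\begin{align*}
c&=(Q^B)^{-1}\Gamma^\top x_{it},& u&=x_{it}-Q_t\Gamma c,\\
\beta&=(Q^B)^{-1}\Gamma^\top Q_t\eta+\av{\breve f_s},&
\pi&=\eta-\Gamma(Q^B)^{-1}\Gamma^\top Q_t\eta,
\end{align*}
and define the weights
\begin{equation}\label{eq:g}
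g_{it,js}=\bigl[(1-\beta^\top Q_f^{-1}f_s^d)\,u
-(c^\top Q_f^{-1}f_s^d)\,Q_t\pi\bigr]^\top Q_s^{-1}x_{js}.
\end{equation}

\begin{assumption}[Central Limit Conditions]\label{as:clt}
Given $\calF$, for a positive definite $\Sigma_{xf,l}$ and some
$\sigma_{I,it}>0$,
\begin{itemize}
\item[(i)] $(NT)^{-1/2}\sum_{j,s}(e_l^\top Q_s^{-1}x_{js})f_s^d\epsilon_{js}
\to_d\calN(0,\Sigma_{xf,l})$;
\item[(ii)] $(NTL)^{-1/2}\sum_{j,s}g_{it,js}\epsilon_{js}
\to_d\calN(0,\sigma_{I,it}^2)$.
\end{itemize}
\end{assumption}

The weights printed in CY amount to \eqref{eq:g} with $Q_t^{-1}$ in place of
$Q_s^{-1}$. The two versions agree when $Q_s$ is constant over time. In general
the change is needed; see Section~\ref{sec:index}. It has no bearing on
Theorem~\ref{thm:gamma}.

\subsection{Asymptotic Distributions}

Let $\kappa=\kappa_{NT}$ be a nonrandom upper bound for
$\max_{i,t}\sum_s|\Cov(\epsilon_{it}^2,\epsilon_{is}^2\mid\calF)|$.
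Assumption~\ref{as:e} bounds $\sigma_t$, and hence the fourth moments of the
noise, so we always take $\kappa\lesssim T$.

\begin{theorem}[Asymptotic Normality of the Loadings]\label{thm:gamma}
Let Assumptions \ref{as:x}--\ref{as:xi} and \ref{as:clt}(i) hold, and let
$L/N\to0$.

\noindent (a) If $T/N\to0$, then for each $l$,
\[
\sqrt{NT}\,(\tilde\gamma_l-H_\Gamma^\top\gamma_l)\to_d
\calN\bigl(0,\bH^\top\Sigma_f^{-1}\Sigma_{xf,l}\Sigma_f^{-1}\bH\bigr).
\]
(b) The same limit holds for $\hat\gamma_l$ if $T/N^3\to0$ and
\begin{equation}\label{eq:extra}
\kappa\ll N,\qquad \frac{d\log N}{N}\ll\sqrt{\frac NT}.
\end{equation}
In both cases $\bH$ is the common probability limit of $H_\Gamma$ and
$H_F^{-1}$, which exists once the column signs of $\tG$ are aligned.
\end{theorem}

Stronger forms of both conditions in \eqref{eq:extra} appear in CY's proof of
their Lemma F.11, on which their part (b) rests. Part (i) of that proof takes
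$\kappa=O(1)$, and part (ii) takes $|D_t|\log N/N\ll\sqrt{N/T}$ for every $t$.
Theorem~\ref{thm:gamma} thus covers every case that the original argument covers.
When $T\lesssim N$, the second condition follows from Assumption~\ref{as:xi}.
If the characteristics are also bounded, as in CY's application, the first is
not needed either; see the remark after Lemma~\ref{lem:noise}.

\begin{theorem}[Asymptotic Normality of the Inside Alpha]\label{thm:alpha}
Let Assumptions \ref{as:x}--\ref{as:xi} and \ref{as:clt}(ii) hold, let
$L/N\to0$, and put $V_{I,it}=\sigma_{I,it}^2L/(NT)$.

\noindent (a) If $T/N\to0$, then
$V_{I,it}^{-1/2}(\tilde\alpha_{I,it}-\alpha_{I,it})\to_d\calN(0,1)$.

\noindent (b) The same limit holds for $\hat\alpha_{I,it}$ if $T/N^3\to0$ and
\eqref{eq:extra} holds.
\end{theorem}

\section{Counterexamples to the Printed Statements}\label{sec:examples}

This section explains \eqref{eq:g} and \eqref{eq:extra}. The proofs of the
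theorems do not depend on it.

The first two examples have $K=L=1$, $\Gamma=\tG=1$, $\eta=0$ and $Q_t=Q_f=1$.
Let $W=\av{z_tf_t^d}$ and $S=\av{z_t^2}-\bar z^2$. Then
$\Lambda=1+2W+S\to_p1$, $H_\Gamma=(1+W)/\Lambda$, and
\begin{equation}\label{eq:scalar}
\sqrt{NT}\,(\hat\gamma_1-H_\Gamma)
=\Lambda^{-1}\Bigl[\sqrt{NT}\,W+\sqrt{T/N}\,\bigl(NS-\av{\hat\sigma_t^2}\bigr)\Bigr].
\end{equation}
In both examples $\sqrt{NT}\,W$ is exactly standard normal given $\calF$, and
all printed hypotheses of CY's Theorem 4.1(b) hold. That statement therefore
predicts the limit $\calN(0,1)$.

\subsection{Persistent Volatility}

Let $T=N$ be a multiple of four, let $\delta_t=0$, and let $f_t$ cycle through
$\sqrt2,-\sqrt2,0,0$. Put $x_{it}=\sqrt N\,\ind\{i=I\}$ with $I$ uniform on
$\{1,\dots,N\}$, so that $\bbE x_{it}^2=1$. Take standard normal variables
$\nu_{it}$ and variables $V_i$ uniform on $\{0,\sqrt2\}$, independent of each
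other and of $I$. Set $\epsilon_{it}=\nu_{it}$ if $f_t\ne0$, and
$\epsilon_{it}=V_i\nu_{it}$ otherwise. This noise is sub-Gaussian and serially
uncorrelated, with unit variance.

Since $z_t=\epsilon_{It}/\sqrt N$, we have $NS=(1+V_I^2)/2+o_p(1)$.
Lemma~\ref{lem:sigma} and the law of large numbers give
$\av{\hat\sigma_t^2}\to_p1$. So \eqref{eq:scalar} converges to an equal mixture
of $\calN(-1/2,1)$ and $\calN(1/2,1)$. Here $d=0$ and $\kappa\lesssim N$, so
$\kappa\ll N$ cannot be relaxed even to $\kappa\lesssim N$.

\subsection{Many Transitory Shocks}

Let $m$ be even, $N=m^2+1$, $T=m^4$, $x_{it}=1$ and $f_t=(-1)^t$, with
independent standard normal noise. Divide the $N-1$ coordinates into $m$ blocks
of size $m$, and assign consecutive pairs of periods to the blocks cyclically.
In the two periods of a pair, let $\xi_{tq}$ equal $\sqrt m\,\ell$ and then
$-\sqrt m\,\ell$ on the assigned block, and zero elsewhere. Then $|D_t|=m$,
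$\bar\xi=0$ and $\av{|\xi_{tq}|}=\ell/\sqrt m$, so Assumption~\ref{as:xi} holds.

On the event \eqref{eq:event} below, $|w_{tq}-\bar w_q|<\rho_t$ for all $t,q$.
For large $m$, thresholding then selects exactly $D_t$, and
\[
\hat\sigma_t^2=\sum_{q\notin D_t}\bigl(w_{tq}-(\hat\zeta_q-\zeta_q)\bigr)^2,\qquad
\hat\zeta_q-\zeta_q=\bar w_q-\av{\ind\{q\in D_t\}(w_{tq}-\bar w_q)}.
\]
The $w_{tq}$ are independent $\calN(0,1/N)$ variables. Hence
$\norm{\hat\zeta-\zeta}=O_p(T^{-1/2})$ and
$\av{\hat\sigma_t^2}=1-(m+1)/N+O_p(T^{-1/2})$, while $NS=1+O_p(T^{-1/2})$. Since
$\sqrt{T/N}\,(m+1)/N\to1$, the limit of \eqref{eq:scalar} is $\calN(1,1)$. Here
$\kappa=2$ and $d/N\sim\sqrt{N/T}$, so the second condition in \eqref{eq:extra}
is sharp up to the logarithm.

\subsection{Time-Varying Second Moments}\label{sec:index}

Let $K=1$, $L=2$, $\Gamma=e_1$, $\eta=0$, $\delta_s=0$ and $f_s=(-1)^s$, with
independent standard normal noise and with $T\ll N$ both even. Put
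$x_{js}=\sqrt{q_s}\,(1,(-1)^j)^\top$, where $q_s=1$ for odd $s$ and $q_s=2$ for
even $s$. At $t=1$ we have $\beta=0$, $\pi=0$ and $u=\pm e_2$. Thus \eqref{eq:g}
gives $g_{it,js}^2=1/q_s$ and $\sigma_{I,it}^2=3/8$, whereas CY's weights give
$q_s$ and $3/4$. By Theorem~\ref{thm:alpha}(a), the statistic standardized with
CY's weights converges to $\calN(0,1/2)$.

\section{Concluding Remarks}\label{sec:conclusion}

The cross-sectional regressions shrink the noise by a factor $N^{-1/2}$. Under
weak dependence, a row of its centered Gram matrix then has length
$O_p(\sqrt L/(N\sqrt T))$, which is negligible against $(NT)^{-1/2}$ as soon as
$L\ll N$. This is why no refined perturbation theory is needed. The condition
$T\ll N^3$ and the sparsity condition enter only through the residual
variances, so any further gain in the range of $T$ should be sought there.

\begin{thebibliography}{99}

\bibitem[Bai(2003)]{Bai}
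Bai, J. (2003). Inferential theory for factor models of large dimensions.
\emph{Econometrica}, 71(1):135--171.

\bibitem[Bai and Ng(2020)]{BN}
Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large
dimensions. arXiv:2008.00254.

\bibitem[Cai et~al.(2021)]{CLCPC}
Cai, C., Li, G., Chi, Y., Poor, H.~V., and Chen, Y. (2021). Subspace estimation
from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical
guarantees. \emph{Annals of Statistics}, 49(2):944--967.

\bibitem[Chen et~al.(2023)]{CRW}
Chen, Q., Roussanov, N., and Wang, X. (2023). Semiparametric conditional factor
models: Estimation and inference. arXiv:2112.07121.

\bibitem[Choi and Yuan(2025)]{CY}
Choi, J. and Yuan, M. (2025). Inferential theory for pricing errors with latent
factors and firm characteristics. arXiv:2511.03076, version of November 2025.

\bibitem[Donoho and Johnstone(1994)]{DJ}
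Donoho, D.~L. and Johnstone, I.~M. (1994). Ideal spatial adaptation by wavelet
shrinkage. \emph{Biometrika}, 81(3):425--455.

\bibitem[Fan et~al.(2016)]{FLW}
Fan, J., Liao, Y., and Wang, W. (2016). Projected principal component analysis
in factor models. \emph{Annals of Statistics}, 44(1):219--254.

\bibitem[Kelly et~al.(2019)]{KPS}
Kelly, B.~T., Pruitt, S., and Su, Y. (2019). Characteristics are covariances: A
unified model of risk and return. \emph{Journal of Financial Economics},
134(3):501--524.

\bibitem[Zhang et~al.(2022)]{ZCW}
Zhang, A.~R., Cai, T.~T., and Wu, Y. (2022). Heteroskedastic PCA: Algorithm,
optimality, and applications. \emph{Annals of Statistics}, 50(1):53--80.

\bibitem[Zhang(2024)]{Zhang}
Zhang, C. (2024). Testing pricing errors of models with latent factors and firm
characteristics as covariances. \emph{Management Science}, 70(3):1706--1728.

\end{thebibliography}

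\newpage
\appendix
\begin{center}{\LARGE APPENDIX}\end{center}

\section{Proofs}

Expectations are conditional on $\calF$. We work on an event in $\calF$, of
probability tending to one, on which the eigenvalues of $Q_f$ and of all $Q_t$
are bounded away from zero and infinity. There $\norm{A_t}^2\lesssim1/N$ and
$\norm{A_t}_{\rm F}^2\lesssim L/N$. Define
\[
W=\av{z_tf_t^{d\top}},\quad S=\av{z_tz_t^\top}-\bar z\bar z^\top,\quad
\sigma_{*t}^2=\norm{E_t}^2/N,\quad \Sigma_*=\av{\sigma_{*t}^2A_tA_t^\top}.
\]
The two lemmas used below are proved in Section~\ref{sec:lemmas}, independently
of the theorems.

\subsection{Proof of main results}

\subsubsection{Proof of Theorem \ref{thm:gamma}}

Write $H=H_\Gamma$. The two estimators are
$\Gamma_\Psi=\tG-\Psi\tG\Lambda^{-1}$ with $\Psi=0$ and $\Psi=\hat\Sigma$. By
\eqref{eq:y},
\[
\av{f_t^dy_t^\top}=Q_f\Gamma^\top+W^\top,\qquad
\av{y_ty_t^\top}=(\Gamma+WQ_f^{-1})\av{f_t^dy_t^\top}+S-WQ_f^{-1}W^\top .
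\]
Multiplying the second equation on the right by $\tG\Lambda^{-1}$ gives the
exact identity
\begin{equation}\label{eq:identity}
\Gamma_\Psi-\Gamma H=WQ_f^{-1}H+(S-\Psi-WQ_f^{-1}W^\top)\,\tG\Lambda^{-1}.
\end{equation}

\emph{Step 1: the rotation.} In both parts $L+\kappa\ll N$; in (a) this is
because $\kappa\lesssim T$. Lemma~\ref{lem:noise} gives $\norm{W}=O_p(\tau)$ and
$\norm{S}=O_p(\tau+1/N)$. So $\av{y_ty_t^\top}$ is within $o_p(1)$ of
$\Gamma Q_f\Gamma^\top$ in norm. By Weyl's inequality $\Lambda$ and
$\Lambda^{-1}$ are $O_p(1)$, and hence so is $H$. Now \eqref{eq:identity} with
$\Psi=0$ yields
\begin{equation}\label{eq:rate}
\norm{P_{\tG}-P_\Gamma}=\norm{(I_L-P_\Gamma)\tG}\le\norm{\tG-\Gamma H}
=O_p(\tau+1/N),
\end{equation}
where the first equality holds because the two projections have the same rank.

As $\tG^\top\tG=I_K$, we get $H_FH=I_K+o_p(1)$, so $H^{-1}=O_p(1)$. Put
$J=\Sigma_\Gamma^{1/2}H$. From \eqref{eq:rate} and
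$H\Lambda=(Q_f\Gamma^\top+W^\top)\tG$,
\[
J^\top J=I_K+o_p(1),\qquad
\Sigma_\Gamma^{1/2}\Sigma_f\Sigma_\Gamma^{1/2}J=J\Lambda+o_p(1).
\]
In any weak limit of the tight pair $(J,\Lambda)$, the columns of $J$ are thus
ordered orthonormal eigenvectors of a fixed matrix with distinct eigenvalues.
These are unique up to sign, and changing the sign of a column of $\tG$ changes
that of the same column of $J$. With the signs aligned, $H$ and $H_F^{-1}$
therefore converge in probability to a common $\bH$.

\emph{Step 2: the bias.} We claim that
$\sqrt{NT}\,\norm{\Psi-\Sigma_*}=o_p(1)$. In (a), the left side is
$O_p(\sqrt{T/N})$ by Lemma~\ref{lem:noise}. In (b), Lemma~\ref{lem:sigma} and
\eqref{eq:rate} give
\[
\sqrt{NT}\,\norm{\hat\Sigma-\Sigma_*}
\lesssim\sqrt{\frac TN}\,\av{|\hat\sigma_t^2-\sigma_{*t}^2|}
=O_p\Bigl(\frac{\sqrt L}{N}+\sqrt{\frac{T}{N^3}}
+\sqrt{\frac TN}\,\ell^2d+\ell\Bigr).
\]
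This is $o_p(1)$ by \eqref{eq:extra} and $T\ll N^3$, which also implies
$\ell^2\lesssim(\log N)/N$.

\emph{Step 3: the limit.} In \eqref{eq:identity}, write
$S-\Psi=(S-\Sigma_*)+(\Sigma_*-\Psi)$. Lemma~\ref{lem:noise}, Step 2 and
$\norm{\tG\Lambda^{-1}}=O_p(1)$ show that, for every $\calF$-measurable unit
vector $v$,
\begin{equation}\label{eq:linear}
(\Gamma_\Psi-\Gamma H)^\top v=H^\top Q_f^{-1}W^\top v+o_p\bigl((NT)^{-1/2}\bigr),
\qquad \norm{\Gamma_\Psi-\Gamma H}=O_p(\tau).
\end{equation}
For $v=e_l$, the vector $\sqrt{NT}\,W^\top v$ is the sum in
Assumption~\ref{as:clt}(i). Slutsky's theorem gives (a) and (b). \qed

\subsubsection{Proof of Theorem \ref{thm:alpha}}

Write $x=x_{it}$, $Q=Q_t$ and $G=\Gamma_\Psi H^{-1}=\Gamma+\Delta$. Assumptions
\ref{as:x} and \ref{as:f} show that $x$ and $u$ have norm $O_p(\sqrt L)$, and
that $\Gamma^\top x$, $c$, $\beta$ and $\pi$ have norm $O_p(1)$. By
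\eqref{eq:linear}, which does not use Assumption~\ref{as:clt}, and by
Lemma~\ref{lem:noise}, the norms of $\Delta$, $\Delta^\top x$ and $\bar z$ are
$O_p(\tau)$. Hence
\[
c_G=(G^\top QG)^{-1}G^\top x\qquad\text{and}\qquad u_G=x-QGc_G
\]
are within $O_p(\tau)$ of $c$ and $u$.

Since $G$ and $\Gamma_\Psi$ have the same column space, the estimator of
$\alpha_{I,it}=x^\top\pi$ equals $u_G^\top\hat\mu$. We have
$\hat\mu=\pi+\Gamma\beta+\bar z$, $u_G^\top G=0$ and $\Gamma^\top Q\pi=0$, so
the estimation error is exactly
\[
u_G^\top(\bar z-\Delta\beta)-\pi^\top Q\Delta c_G .
\]
Replacing $(u_G,c_G)$ by $(u,c)$ changes this by $O_p(\tau^2)$. Applying
\eqref{eq:linear} in the directions of $u$ and $Q\pi$ then turns it into
\[
u^\top\bar z-u^\top WQ_f^{-1}\beta-\pi^\top QWQ_f^{-1}c+o_p(\tau)
=\frac1{NT}\sum_{j,s}g_{it,js}\epsilon_{js}+o_p(\tau),
\]
because $z_s=N^{-1}\sum_jQ_s^{-1}x_{js}\epsilon_{js}$. Divide by
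$V_{I,it}^{1/2}=\sigma_{I,it}\tau$ and use Assumption~\ref{as:clt}(ii). \qed

\subsection{Auxiliary lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:noise}
Let Assumptions \ref{as:x}--\ref{as:e} hold and put
$\theta=\sqrt{(L+\kappa)/N}$. For every $\calF$-measurable unit vector $v$,
\[
\norm{W^\top v}+|\bar z^\top v|=O_p\bigl((NT)^{-1/2}\bigr),\qquad
\norm{(S-\Sigma_*)v}=O_p\bigl(\theta(NT)^{-1/2}\bigr).
\]
Moreover $\norm{W}+\norm{\bar z}=O_p(\tau)$,
$\norm{S-\Sigma_*}=O_p(\theta\tau)$ and $\norm{\Sigma_*}=O_p(1/N)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:noise}.}
For centered scalars $\nu_t$ and fixed vectors $b_t$, the inequality
$2|b_s^\top b_t|\le\norm{b_s}^2+\norm{b_t}^2$ gives
\begin{equation}\label{eq:var}
\bbE\Bigl\lVert\sum_tb_t\nu_t\Bigr\rVert^2
\le\Bigl(\max_t\sum_s|\Cov(\nu_t,\nu_s)|\Bigr)\sum_t\norm{b_t}^2 .
\end{equation}
Let $a_{it}$ be the $i$-th column of $A_t$, so that
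$z_t=\sum_ia_{it}\epsilon_{it}$. By \eqref{eq:var} and independence across $i$,
\begin{equation}\label{eq:lin}
\bbE\norm{W^\top v}^2+\bbE(\bar z^\top v)^2
\lesssim\frac1{T^2}\sum_t(\norm{f_t^d}^2+1)\norm{A_t^\top v}^2\lesssim\frac1{NT}.
\end{equation}
Next put $m_{ijt}=a_{it}a_{jt}^\top v$ and $m_t=N^{-1}\sum_im_{iit}$. Since
$\sigma_{*t}^2A_tA_t^\top v=\sum_im_t\epsilon_{it}^2$ and
$\sum_i(m_{iit}-m_t)=0$,
\[
T(\av{z_tz_t^\top}-\Sigma_*)v
=\sum_{i<j}\sum_t(m_{ijt}+m_{jit})\epsilon_{it}\epsilon_{jt}
+\sum_i\sum_t(m_{iit}-m_t)(\epsilon_{it}^2-\sigma_t^2).
\]
The inner sums over $t$ are centered and mutually uncorrelated, because the $N$
noise series are independent and centered. For $i\ne j$, the autocovariances of
$\epsilon_{it}\epsilon_{jt}$ are
$\Cov(\epsilon_{it},\epsilon_{is})\Cov(\epsilon_{jt},\epsilon_{js})$, and their
absolute sum over $s$ is at most $C_2^2$. The coefficients satisfy
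\begin{gather*}
\sum_{i,j}\norm{m_{ijt}}^2=\norm{A_t}_{\rm F}^2\norm{A_t^\top v}^2\lesssim L/N^2,\\
\sum_i\norm{m_{iit}-m_t}^2\le\sum_i\norm{m_{iit}}^2
\le\max_i\norm{a_{it}}^2\,\norm{A_t^\top v}^2\lesssim1/N^2 .
\end{gather*}
So \eqref{eq:var} gives
\begin{equation}\label{eq:quad}
\bbE\norm{(\av{z_tz_t^\top}-\Sigma_*)v}^2\lesssim\frac{L+\kappa}{N^2T}
=\frac{\theta^2}{NT}.
\end{equation}
Markov's inequality turns \eqref{eq:lin} and \eqref{eq:quad} into the bounds for
a single $v$. Summing them first over $v=e_1,\dots,e_L$ gives the bounds on
$\norm{W}$, $\norm{\bar z}$ and $\norm{S-\Sigma_*}$. In both cases the term
$\bar z\bar z^\top$ of $S$ is absorbed, since $\norm{\bar z}=O_p(\tau)$ and
$\tau\le\theta$. Finally,
$\bbE\norm{\Sigma_*}\lesssim\av{\sigma_t^2}/N\lesssim1/N$. \qed

\medskip
\noindent\emph{Remark.} If the characteristics are bounded, then
$\norm{a_{it}}^2\lesssim L/N^2$, so $\kappa$ may be replaced by $\kappa L/N$ in
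\eqref{eq:quad}, and hence in \eqref{eq:extra}. For $T\lesssim N$ we have
$\kappa L/N\lesssim L\ll N$.

\begin{lemma}\label{lem:sigma}
Under Assumptions \ref{as:x}--\ref{as:xi},
\[
\av{|\hat\sigma_t^2-\sigma_{*t}^2|}
=O_p\bigl(\norm{P_{\tG}-P_\Gamma}+1/N+\ell^2d+\ell\sqrt{N/T}\bigr).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:sigma}.}
Let $p_t=(I_L-P_{\tG})y_t$ and $h_t=\hat\delta_t-\delta_t$. Since
$X_tA_t+B_t^oB_t^{o\top}/N=I_N$, we have $E_t=X_tz_t+B_t^ow_t$ and
$\hat E_t=X_tp_t+B_t^o(w_t-h_t)$. By orthogonality,
\begin{equation}\label{eq:split}
\hat\sigma_t^2-\sigma_{*t}^2
=(p_t^\top Q_tp_t-z_t^\top Q_tz_t)+h_t^\top(h_t-2w_t).
\end{equation}

\emph{The inside term.} By \eqref{eq:y}, $p_t=z_t-P_\Gamma z_t+r_t$ with
$r_t=(P_\Gamma-P_{\tG})y_t-(I_L-P_\Gamma)\bar z$. Expanding the quadratic form,
\[
|p_t^\top Q_tp_t-z_t^\top Q_tz_t|
\lesssim\norm{P_\Gamma z_t}^2+\norm{P_\Gamma Q_tz_t}^2
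+\norm{r_t}\norm{z_t}+\norm{r_t}^2 .
\]
As $\bbE z_tz_t^\top=\sigma_t^2Q_t^{-1}/N$ and $P_\Gamma$ has rank $K$, the
first two terms have expectation $O(1/N)$. Also $\av{\norm{z_t}^2}$ and
$\av{\norm{y_t}^2}$ are $O_p(1)$, since $L\le N$. By Cauchy--Schwarz, the last
two terms therefore average to $O_p(\norm{P_{\tG}-P_\Gamma}+\tau)$. This
suffices, because $\tau\le T^{-1/2}\lesssim\ell\sqrt{N/T}$.

\emph{The outside term.} Each column of $B_t^o$ has squared length $N$, so the
Chernoff bound gives
$\Pr(|w_{tq}|\ge\lambda\sigma_t\ell)\le2(NT)^{-\lambda^2/(4C_1)}$. Choose
$2\sqrt{C_1}<\lambda<C_\rho/2$. By a union bound and Assumption~\ref{as:xi},
with probability tending to one,
\begin{equation}\label{eq:event}
|w_{tq}|+|\bar\xi_q|<\rho_t/2\qquad\text{for all }t,q .
\end{equation}
Work on this event. Let $\rho=\max_t\rho_t\lesssim\ell$ and
$b_{tq}=\rho\,\ind\{q\in D_t\}+2|\bar w_q|$, so that $b_{tq}\le2\rho$. The
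quantity being thresholded,
\[
\tilde\delta_{tq}-\tilde\zeta_q=\xi_{tq}+w_{tq}-\bar\xi_q-\bar w_q,
\]
is within $\rho_t/2+|\bar w_q|$ of $\xi_{tq}$. If $\xi_{tq}=0$, its absolute
value can reach $\rho_t$ only when $\rho_t\le2|\bar w_q|$. Hence
\[
\rho_t\le b_{tq}\qquad\text{unless }\xi_{tq}=\tilde\xi_{tq}=0 .
\]
Thresholding moves a number by at most $\rho_t$, so in all cases
\[
|\tilde\xi_{tq}-\xi_{tq}|\le2b_{tq},\qquad
|\hat\zeta_q-\zeta_q|=|\bar w_q-\av{\tilde\xi_{tq}-\xi_{tq}}|\le3\bar b_q .
\]
If $\tilde\xi_{tq}\ne0$, then $|h_{tq}|=|w_{tq}|\le b_{tq}$. Otherwise
$h_{tq}=(\hat\zeta_q-\zeta_q)+(\tilde\xi_{tq}-\xi_{tq})$. Either way
$|h_{tq}|\le2b_{tq}+3\bar b_q\le10\rho$, and therefore
\[
\av{|h_t^\top(h_t-2w_t)|}\lesssim\rho\sum_q\bar b_q
=\rho^2d+2\rho\sum_q|\bar w_q| .
\]
Finally, \eqref{eq:var} and independence across assets give
$\bbE\bar w_q^2\lesssim1/(NT)$, so $\sum_q|\bar w_q|=O_p(\sqrt{N/T})$. Inserting
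the two bounds in \eqref{eq:split} proves the lemma. \qed

\end{document}
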